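# A Simpler Convergence Proof for SVRG with Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the linear convergence of the stochastic variance reduced gradient method with arbitrary sampling (SVRG-AS), the main theorem of *Cost-efficient SVRG with Arbitrary Sampling*. We prove it with the same hypotheses and the same contraction factor by telescoping one identity. The idea is to shift every inner iterate back by one full-gradient step. This removes two steps of the classical argument: the variance decomposition of the gradient estimator, and the separate treatment of the first inner iteration. When the local functions are convex, the same identity also gives linear convergence for every epoch length.

## 1. Introduction

Consider $N$ differentiable functions $f_i:\mathbb R^d\to\mathbb R$ with gradients $g_i$, and the task of finding

$$w^\star=\arg\min_{w\in\mathbb R^d} f(w),\qquad f:=\frac1N\sum_{i\in[N]}f_i. \tag{1}$$

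SVRG (Johnson & Zhang, 2013) solves (1) in epochs. Each epoch evaluates the full gradient at a snapshot and uses it to correct a sequence of sampled gradients. Anonymous (n.d.), hereafter *the source paper*, studies a version that samples node $i$ with probability $p_i$ and stops each epoch at a uniformly random time in $\{1,\dots,T\}$. Its Proposition 2 bounds the contraction of the expected optimality gap over an epoch, and its minimum-cost sampling designs rest on that bound.

In this paper, we give a simpler proof of that proposition. The classical proof follows the distance from the inner iterate $w_t$ to $w^\star$. We follow instead the distance from

$$z_t:=w_t+\alpha\tilde g$$

to $w^\star$, where $\alpha$ is the step size and $\tilde g$ is the full gradient at the snapshot. This has two effects. First, we never need the second moment or the variance of the SVRG estimator, only a bound on a plain difference of two sampled gradients. Second, $z_1$ is exactly the snapshot, so the sum over $t=1,\dots,T$ needs no boundary correction.

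Section 2 discusses earlier proofs and the origin of the shift. Section 3 states the theorem and compares the arguments, Section 4 gives a second use of the identity, and Section 5 concludes. Proofs are in the appendix. The main one, in Appendix B.1, uses no lemma.

*Notation:* We write $[N]=\{1,\dots,N\}$, $g=\nabla f$, and $\delta(w)=f(w)-f(w^\star)$. The norm and the inner product are Euclidean.

## 2. Literature Review

### 2.1. Convergence Proofs for SVRG

The contraction factor studied here is due to Johnson & Zhang (2013). Their proof bounds the second moment of the estimator through a variance decomposition, and then sums a distance recursion. The same argument appears in Bubeck (2015) and in the recent expositions of Weissmann (2026) and Lodhi (2026). The last is the shortest complete version known to us, and we use it as the baseline. Hu et al. (2018) recover the factor from a small semidefinite program whose inputs include the same variance bound.

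Xiao & Zhang (2014) analyze non-uniform sampling, and Sebbouh et al. (2019) analyze arbitrary sampling under expected smoothness. Both begin by bounding the variance or second moment of the estimator. The source paper follows Johnson & Zhang through its Lemmas 3–6. Its next snapshot comes from iterates $1,\dots,T$ rather than $0,\dots,T-1$, which creates an extra term that it removes in its (A.2)–(A.5).

### 2.2. Optimistic Methods and Snapshot Coupling

The shifted sequence comes from online learning. Optimistic mirror descent (Chiang et al., 2012; Rakhlin & Sridharan, 2013) maintains a primary and a secondary sequence, which differ by a step along a predicted gradient. Our $w_t$ and $z_t$ are these two sequences for the constant prediction $\tilde g$. Identity (8) below is the unconstrained Euclidean case of the calculation behind Lemma 1 of Rakhlin & Sridharan (2013).

Cutkosky & Busa-Fekete (2018) and Joulani et al. (2020) combine online learning with variance reduction to design new algorithms, the latter using optimism. The extragradient method of Alacaoglu & Malitsky (2022) also separates a full-gradient step from a sampled correction. Our contribution is the observation that the unmodified SVRG-AS inner loop already has the optimistic form, started exactly at the snapshot, and that this shortens its analysis. We are not aware of an earlier proof of the theorem along these lines.

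Section 4 also borrows from Allen-Zhu (2018), who bounds the gradient noise by a Bregman divergence between the iterate and the snapshot, and cancels it by putting weight on the snapshot; see also Zhou et al. (2018). In those works the weight is part of the algorithm, whereas here it appears only in the proof. Rates for arbitrary epoch lengths are known for loopless and non-restarting variants of SVRG (Kovalev et al., 2019; Sebbouh et al., 2019).

## 3. SVRG-AS and Convergence Results

### 3.1. SVRG-AS

Let $\mathcal P$ be a distribution on $[N]$ with probabilities $p_i>0$, and put $h_i:=g_i/(Np_i)$. Then $\mathbb E_{\xi\sim\mathcal P}[h_\xi(w)]=g(w)$ for every $w$.

**Algorithm 1** (SVRG-AS). Given $\tilde w_0$, a maximum epoch length $T$, and step sizes $\alpha_k>0$, do the following for $k=0,1,\dots$

1. Set $w_{k,0}=\tilde w_k$ and compute $g(\tilde w_k)$.
2. Draw $\zeta_k$ uniformly from $\{1,\dots,T\}$.
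3. For $t=0,\dots,\zeta_k-1$, draw $\xi=\xi_{k,t}\sim\mathcal P$ and set
$$w_{k,t+1}=w_{k,t}-\alpha_k\big(h_\xi(w_{k,t})-h_\xi(\tilde w_k)+g(\tilde w_k)\big).$$
4. Set $\tilde w_{k+1}=w_{k,\zeta_k}$.

All draws are independent. We keep the hypotheses of the source paper.

**Assumption 1.** *The function $f$ is $\mu$-strongly convex and each $g_i$ is $L_i$-Lipschitz, with $\mu,L_i>0$.*

**Definition 1** (Expected Smoothness). *A number $L>0$ is an expected smoothness constant if, for every $w$,*

$$\mathbb E_{\xi\sim\mathcal P}\|h_\xi(w)-h_\xi(w^\star)\|^2\le 2L\,\delta(w). \tag{2}$$

Such a constant always exists. If every $f_i$ is convex, one may take

$$\hat L:=\max_{i\in[N]}\frac{L_i}{Np_i}.$$

Appendix A verifies both facts. The main theorem holds for any $L$ satisfying (2), including the smallest, and does not need the individual $f_i$ to be convex.

**Proposition 1** (Proposition 2 of the source paper). *Suppose that Assumption 1 and (2) hold, and set $\Delta_k:=\mathbb E[\delta(\tilde w_k)]$. If $\alpha_k<1/(4L)$ and $T>1/(\mu\alpha_k(1-4L\alpha_k))$, then*

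$$\Delta_{k+1}\le\sigma_k\Delta_k,\qquad 0<\sigma_k:=\frac{\frac1{\mu T\alpha_k}+2L\alpha_k}{1-2L\alpha_k}<1. \tag{3}$$

### 3.2. Comparison with the Classical Proof

Table 1 lists the steps of the baseline argument when it is applied to Algorithm 1. We omit the epoch index.

*Table 1: Steps needed to prove Proposition 1.*

| Step | Classical proof | Appendix B.1 |
|---|---|---|
| Expand squared distances and telescope | yes | yes |
| Use unbiasedness and convexity of $f$ | yes | yes |
| Split a square at $h_\xi(w^\star)$ and apply (2) | yes | yes |
| Show that $h_\xi(\tilde w)-h_\xi(w^\star)-\tilde g$ is centered, and apply the variance decomposition | yes | **no** |
| Control the first inner step, using the step-size restriction | yes | **no** |
| Bound the snapshot's distance by strong convexity | yes | yes |

The fourth step occurs in every version of the classical proof cited above. The fifth is specific to the stopping rule of Algorithm 1. There, the classical telescope over $1,\dots,T$ starts at $w_1$, so one must either prove $\|w_1-w^\star\|\le\|\tilde w-w^\star\|$ or carry the term $t=0$ and check its sign.

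The classical proof is already short, and we keep four of its six steps. The other two are replaced by the definition of $z_t$ and the dropping of a nonnegative square.

### 3.3. Mini-batch SVRG-AS

**Remark 1.** The proof uses the sampling only through independence, unbiasedness, and (2). Proposition 1 therefore also holds for a random subset $\xi\subseteq[N]$, with $p_i=\Pr(i\in\xi)>0$ and $h_\xi:=\sum_{i\in\xi}h_i$, provided that $L$ satisfies (2) for this $h_\xi$.

One cannot in general keep $L=\hat L$ for mini-batches, as Remark 1 of the source paper does. Take $N=16$, $f_i(w)=w^2/2$, and $p_i=1$, so that $\mu=1$ and $\hat L=1/16$. Then $\alpha=3$ and $T=2$ would be admissible, but the inner iterates are $-2\tilde w$ and $4\tilde w$. Adding the full gradient once per sampled node, as that paper's Algorithm 2 is printed, makes the first iterate $-47\tilde w$. This does not affect its Proposition 2.

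## 4. Use Case: Convex Local Functions

The sampling designs of the source paper use (3) with $L=\hat L$. For that constant, the same identity gives a better bound if distances are measured to a point between $w^\star$ and the snapshot. This section is not needed for Proposition 1.

**Proposition 2.** *Suppose that Assumption 1 holds and every $f_i$ is convex. For every $T\ge1$ and $\alpha_k\le1/\hat L$,*

$$\Delta_{k+1}\le\rho_k\Delta_k,\qquad \rho_k:=\hat L\alpha_k+\frac{(1-\hat L\alpha_k)^2}{\mu T\alpha_k}. \tag{4}$$

**Corollary 1.** *In this setting, for every $T\ge1$, the step size $\alpha_k=1/\sqrt{\hat L(\hat L+\mu T)}$ gives*

$$\rho_k=\frac{2}{1+\sqrt{1+\mu T/\hat L}}<1. \tag{5}$$

For example, (5) halves the expected gap as soon as $T\ge8\hat L/\mu$. Bound (3) with $L=\hat L$ needs $T\ge48\hat L/\mu$ for the same guarantee, even at its best step size.

## 5. Conclusions

We proved the convergence theorem for SVRG-AS at full strength by shifting the inner iterates by one full-gradient step. The shift removes both the variance decomposition and the boundary correction from the classical argument. For convex local functions, changing the reference point in the same identity gives a contraction for every epoch length.

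## References

- Alacaoglu, A. and Malitsky, Y. Stochastic variance reduction for variational inequality methods. In *Conference on Learning Theory*, 2022.
- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *Journal of Machine Learning Research*, 18:1–51, 2018.
- Anonymous. Cost-efficient SVRG with arbitrary sampling. Manuscript submitted to the *International Conference on Machine Learning*, n.d.
- Bubeck, S. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.
- Chiang, C.-K., Yang, T., Lee, C.-J., Mahdavi, M., Lu, C.-J., Jin, R., and Zhu, S. Online optimization with gradual variations. In *Conference on Learning Theory*, 2012.
- Cutkosky, A. and Busa-Fekete, R. Distributed stochastic optimization via adaptive SGD. *arXiv:1802.05811*, 2018.
- Hu, B., Wright, S., and Lessard, L. Dissipativity theory for accelerating stochastic variance reduction: A unified analysis of SVRG and Katyusha using semidefinite programs. In *International Conference on Machine Learning*, 2018.
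- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, 2013.
- Joulani, P., Raj, A., György, A., and Szepesvári, C. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In *International Conference on Machine Learning*, 2020.
- Kovalev, D., Horváth, S., and Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *arXiv:1901.08689*, 2019.
- Lodhi, A. Variance reduction note 4: The convergence of SVRG. *arXiv:2611.05075*, 2026.
- Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *arXiv:1311.1869*, 2013.
- Sebbouh, O., Gazagnadou, N., Jelassi, S., Bach, F., and Gower, R. M. Towards closing the gap between the theory and practice of SVRG. In *Advances in Neural Information Processing Systems*, 2019.
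- Weissmann, S. Introduction to stochastic gradient methods. *arXiv:2606.03953*, 2026.
- Xiao, L. and Zhang, T. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4):2057–2075, 2014.
- Zhou, K., Shang, F., and Cheng, J. A simple stochastic variance reduced algorithm with fast convergence rates. *arXiv:1806.11027*, 2018.

# Appendices

## A. Useful Definitions and Lemmas

Strong convexity means that $f(v)\ge f(w)+\langle g(w),v-w\rangle+\frac\mu2\|v-w\|^2$ for all $v,w$. The source paper states it as strong monotonicity of $g$, which gives this form by integration along a segment. Taking either point to be $w^\star$ yields

$$\frac\mu2\|w-w^\star\|^2\le\delta(w)\le\langle g(w),w-w^\star\rangle. \tag{6}$$

The rest of this appendix supplies admissible values of $L$ and is not used in Appendix B.1. By the Lipschitz condition, the left side of (2) is at most $\|w-w^\star\|^2\sum_iL_i^2/(N^2p_i)$. Hence, by (6), the constant $L=\sum_iL_i^2/(\mu N^2p_i)$ always satisfies (2). For convex $f_i$, the following standard lemma with $w=w^\star$ shows that $\hat L$ does too.

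**Lemma 1.** *If each $f_i$ is convex and each $g_i$ is $L_i$-Lipschitz, then for all $v,w$,*

$$\mathbb E_{\xi\sim\mathcal P}\|h_\xi(v)-h_\xi(w)\|^2\le2\hat L\big(f(v)-f(w)-\langle g(w),v-w\rangle\big).$$

## B. Proofs

### B.1. Proposition 1

Fix an epoch, condition on its snapshot $\tilde w$, and drop the index $k$. Since $\zeta$ is independent of the sampled nodes, we may let the inner recursion run for all $t$ and select $w_\zeta$ afterwards. Put

$$\tilde g:=g(\tilde w),\qquad d_t:=h_{\xi_t}(w_t)-h_{\xi_t}(\tilde w),\qquad z_t:=w_t+\alpha\tilde g.$$

The update rule and $d_0=0$ give

$$z_{t+1}=w_t-\alpha d_t,\qquad z_1=\tilde w. \tag{7}$$

Expanding both squares around $w_t$,

$$\|z_t-w^\star\|^2-\|z_{t+1}-w^\star\|^2=2\alpha\langle\tilde g+d_t,\,w_t-w^\star\rangle-\alpha^2\|d_t\|^2+\alpha^2\|\tilde g\|^2. \tag{8}$$

Given $w_t$, the vector $\tilde g+d_t$ has mean $g(w_t)$, so by (6) the inner product has mean at least $\delta(w_t)$. Also,

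$$\|d_t\|^2\le2\|h_{\xi_t}(w_t)-h_{\xi_t}(w^\star)\|^2+2\|h_{\xi_t}(\tilde w)-h_{\xi_t}(w^\star)\|^2,$$

which by (2) has mean at most $4L(\delta(w_t)+\delta(\tilde w))$.

Drop the last term of (8), take expectations, and sum over $t=1,\dots,T$. As $z_1=\tilde w$ and $\zeta$ is uniform on this range,

$$\frac2\mu\,\delta(\tilde w)\overset{(6)}{\ge}\|z_1-w^\star\|^2\ge2\alpha T\Big((1-2L\alpha)\,\mathbb E[\delta(w_\zeta)]-2L\alpha\,\delta(\tilde w)\Big).$$

This rearranges to $\mathbb E[\delta(w_\zeta)]\le\sigma\,\delta(\tilde w)$, and averaging over $\tilde w$ gives $\Delta_{k+1}\le\sigma_k\Delta_k$. The hypotheses say that $0<1/(\mu T\alpha)<1-4L\alpha$, so $0<\sigma_k<1$. ∎

### B.2. Lemma 1

Fix $w$ and let $\psi_i(v):=f_i(v)-f_i(w)-\langle g_i(w),v-w\rangle$. This function is nonnegative, and its gradient $g_i(v)-g_i(w)$ is $L_i$-Lipschitz. A gradient step of size $1/L_i$ therefore gives

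$$0\le\psi_i\big(v-\nabla\psi_i(v)/L_i\big)\le\psi_i(v)-\frac1{2L_i}\|g_i(v)-g_i(w)\|^2.$$

Consequently,

$$\mathbb E\|h_\xi(v)-h_\xi(w)\|^2=\sum_{i\in[N]}\frac{\|g_i(v)-g_i(w)\|^2}{N^2p_i}\le\frac{2\hat L}N\sum_{i\in[N]}\psi_i(v),$$

which is the claim. ∎

### B.3. Proposition 2

Keep the notation of Appendix B.1, and let $\mathbb E_t$ denote expectation over $\xi_t$ given $w_t$. Set $\theta:=\hat L\alpha\in(0,1]$ and $u:=\theta\tilde w+(1-\theta)w^\star$. Lemma 1 with $(v,w)=(\tilde w,w_t)$, and (6), give

$$\langle g(w_t),w_t-\tilde w\rangle\ge\delta(w_t)-\delta(\tilde w)+\frac{\mathbb E_t\|d_t\|^2}{2\hat L},\qquad \langle g(w_t),w_t-w^\star\rangle\ge\delta(w_t).$$

Adding these with weights $\theta$ and $1-\theta$,

$$\langle g(w_t),w_t-u\rangle\ge\delta(w_t)-\theta\,\delta(\tilde w)+\frac\alpha2\,\mathbb E_t\|d_t\|^2.$$

Identity (8) is purely algebraic, so it holds with $u$ in place of $w^\star$. After applying $\mathbb E_t$ and the last inequality, the terms in $\|d_t\|^2$ cancel:

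$$\|z_t-u\|^2-\mathbb E_t\|z_{t+1}-u\|^2\ge2\alpha\big(\delta(w_t)-\theta\,\delta(\tilde w)\big).$$

Take expectations and sum over $t=1,\dots,T$. Since $z_1-u=(1-\theta)(\tilde w-w^\star)$, (6) gives

$$\frac{2(1-\theta)^2}\mu\,\delta(\tilde w)\ge\|z_1-u\|^2\ge2\alpha T\big(\mathbb E[\delta(w_\zeta)]-\theta\,\delta(\tilde w)\big).$$

Rearranging and averaging over $\tilde w$ proves (4). ∎

### B.4. Corollary 1

Let $s:=\sqrt{1+\mu T/\hat L}>1$. The stated step size satisfies $\hat L\alpha_k=1/s$ and $\mu T\alpha_k=(s^2-1)/s$. Substituting in (4),

$$\rho_k=\frac1s+\frac{s-1}{s(s+1)}=\frac2{s+1}<1.\qquad∎$$

For the comparison after the corollary, $\rho_k\le1/2$ is equivalent to $s\ge3$, that is, to $T\ge8\hat L/\mu$. In (3), $\sigma_k\le1/2$ is equivalent to $1/(\mu T)\le\alpha_k(1/2-3L\alpha_k)$. The right side is largest at $\alpha_k=1/(12L)$, where it equals $1/(48L)$.
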